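# A Hindsight Proof of the Greedy Guarantee for Geodemographic Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a greedy choice of advertising locations reach a constant fraction of the best affordable audience? Zhang et al. (KDD 2020) show that, for geodemographic influence maximization with positive costs, the better of the greedy set and the best affordable single location achieves $\frac12(1-\frac1e)$ of the optimum. Their proof combines inductive proofs of monotonicity and submodularity with a cited theorem, which in turn rests on an exponential recurrence. We give a self-contained proof that needs no recurrence on the distance to the optimum. It picks one location after the algorithm has finished and compares that location with the earlier greedy choices. For the same algorithm and under the same assumptions, it yields the larger ratio $\frac13$. Better constants are known through longer arguments; our contribution is the simplicity of the proof.

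## 1 INTRODUCTION

An advertiser with a limited budget wants to place ads where moving people will see them. Zhang et al. [15] model this task as *geodemographic influence maximization* (GIM). Their basic algorithm, Greedy, examines locations by marginal influence per unit cost and accepts those that fit the budget. It then compares the resulting set with the best affordable single location. Their main guarantee [15, Theorem 3.3] is that Greedy attains $\frac12(1-\frac1e)\approx0.316$ of the optimum.

The existing proof follows the algorithm forward in time. It bounds the distance to the optimum after every step, multiplies these bounds, and estimates the product by an exponential.

In this paper, we look backward from the final greedy set $S$. Among the locations of an optimal solution, let $v$ be the one that would still add the most influence per unit cost, and call this rate $\rho$. With budget $L$, the number $\rho L$ plays two roles. It bounds from above the influence that $S$ misses. If $v$ was rejected, it also bounds from below the influence of $S\cup\{v\}$. These two facts give the ratio $\frac13$.

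| Location | Cost | Audience | Unit marginal influence when examined | Decision |
|---|---|---|---|---|
| $u_1$ | 2 | 6 people moving from $u_1$ to $u_2$ | $3$ | accepted |
| $u_3$ | 5 | 10 people staying at $u_3$ | $2$ | accepted |
| $u_2$ | 5 | the 6 from $u_1$, and 6 staying at $u_2$ | $6/5$ | rejected |

**Figure 1: A run of Greedy with $L=10$.**

In Figure 1, the greedy set $\{u_1,u_3\}$ reaches 16 people and the optimum $\{u_2,u_3\}$ reaches 22. Here $v=u_2$ and $\rho L=12$. This number lies between the shortfall, 6, and the influence of $S\cup\{v\}$, 22.

The complete proof consists of Section 5.1 and the counting argument of Appendix A.1. Neither uses a cited result.

## 2 RELATED WORK

**Budgeted greedy algorithms.** The ratio $\frac12(1-\frac1e)$ is due to Khuller, Moss and Naor [7] for budgeted coverage. Krause and Guestrin [8] extended it to monotone submodular functions; see also the notes [6] on which [15] relies. Finer analyses give $0.357$ [12], $0.387$ [4], $0.405$ [11] and $0.427$ [5]. Recently, Baliga, Xie and Byju [3] determined the exact ratio, about $0.42944$, with computer assistance. They also give a short form of Wolsey's proof of $0.357$ [3, Proposition 7]. All these analyses use the exponential decay of the distance to the optimum.

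**Linear arguments.** The closest works avoid exponentials. Threshold algorithms for streams [2, 14] use one rate to bound both the value collected and the value discarded; Yu, Xu and Cui [14] thereby obtain $\frac13-\varepsilon$ under one budget. We borrow this double use of a rate. Their algorithms must guess the rate and select by it, whereas we read it off the finished run of Greedy.

Amanatidis et al. [1] analyze a randomized greedy algorithm. With sampling probability 1 and a monotone objective, their Lemmas 2 and 3 already give the inequality of our Theorem 5.1. Their proof maintains a fractional solution by exchanges throughout the run. There is also a short linear proof of the ratio $\frac12$ for Greedy+Max [13], [5, Theorem 7], but that algorithm considers more candidate solutions than Greedy does.

**Bounds from residual gains.** Bounding the optimum by the marginal gains over a given set goes back to Nemhauser, Wolsey and Fisher [10]. Leskovec et al. [9] apply such a bound to the final greedy set as a computable certificate. The relaxation in [3] bounds the residual gains of missed optimal elements by earlier greedy rates.

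Thus, neither the constant $\frac13$ nor the individual inequalities are new. We offer their arrangement around one location chosen in hindsight. We know of no published proof in this form, although variants of so elementary an argument may be folklore.

## 3 PRELIMINARY

This section recalls the problem, the algorithm, and the theorem to be proved.

### 3.1 Problem Definition

A network has a finite set $V$ of locations, each with $cost(x)>0$. The cost of a set is the sum of the costs of its members. An edge $(u,v,p)\in E$ indicates that a person at $u$ next moves to $v$ with probability $p$. The probabilities leaving a location sum to 1 in [15]; we allow any sum up to 1, which also covers locations without outgoing edges.

A *spectator* $(u,k)$ starts at $u$ and has $k$ moves to make. There are $spec(u,k)\ge0$ such spectators, for $0\le k\le K$. For $T\subseteq V$, let

$$
f(u,k,T)=\begin{cases}
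1, & u\in T,\\
0, & u\notin T,\ k=0,\\
\sum_{(u,v,p)\in E}p\,f(v,k-1,T), & u\notin T,\ k>0.
\end{cases}
$$

**Definition 3.1.** The *influence* of $T$ and the *marginal influence* of $x$ over $T$ are

$$
F(T)=\sum_{u\in V}\sum_{k=0}^{K}spec(u,k)\,f(u,k,T),\qquad F_T(x)=F(T\cup\{x\})-F(T).
$$

The *unit* marginal influence of $x$ is $F_T(x)/cost(x)$.

Given a budget $L$, GIM asks for a set of cost at most $L$ with maximum influence. We write $O$ for such a set. We assume that some location costs at most $L$, since otherwise only the empty set is feasible.

**Lemma 3.2.** *For all $T\subseteq T'\subseteq V$, $X\subseteq V$ and $x\in V$:*

- *(a) $0=F(\emptyset)\le F(T)\le F(T')$;*
- *(b) $F_{T'}(x)\le F_T(x)$;*
- *(c) $F(X)\le F(T)+\sum_{y\in X}F_T(y)$.*

Appendix A.1 obtains all three by counting spectators.

### 3.2 The Greedy Algorithm

Algorithm 1 restates Greedy from [15]. Ties are broken arbitrarily, and $V$ may contain locations that cost more than $L$.

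**Algorithm 1: Greedy**

```
1  S ← ∅;  N ← V
2  while N ≠ ∅ do
3      take x ∈ N that maximizes F_S(x)/cost(x)
4      if cost(S) + cost(x) ≤ L then S ← S ∪ {x}
5      N ← N \ {x}
6  v* ← a maximizer of F({v}) among v with cost(v) ≤ L
7  return the better of S and {v*}
```

We say that the location taken in Line 3 is *examined*, and then *accepted* or *rejected* in Line 4. Every location is examined exactly once. From now on, $S$ denotes the set at the end of the loop. Both $S$ and $\{v^*\}$ are within budget.

**Theorem 3.3** (Zhang et al. [15, Theorem 3.3])**.** *On every GIM instance with positive costs, Greedy returns a set of influence at least $\frac12(1-\frac1e)F(O)$.*

## 4 OVERVIEW

The proof chooses the location $v\in O$ of largest unit marginal influence $\rho$ over the final set $S$, and makes two observations.

First, no location of $O$ adds more than $\rho$ per unit cost, so $O$ exceeds $S$ by at most $\rho L$.

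Second, marginal influence only falls during the run, so $v$ offered at least $\rho$ per unit cost at all times. Every location accepted ahead of $v$ therefore earned at least that rate. If $v$ did not fit, then these locations together with $v$ cost more than $L$, and hence have influence at least $\rho L$.

## 5 THE HINDSIGHT ARGUMENT

### 5.1 Approximation Ratio

**Theorem 5.1.** *On every GIM instance with positive costs,*

$$F(O)\le 2F(S)+F(\{v^*\}).$$

*Hence Greedy returns a set of influence at least $\frac13F(O)$.*

**Proof.** Assume $F(O)>F(S)$, as the claim is otherwise immediate. Choose $v\in O$ to maximize $\rho=F_S(v)/cost(v)$. By Lemma 3.2(c),

$$
F(O)-F(S)\le\sum_{o\in O}F_S(o)\le\rho\cdot cost(O)\le\rho L. \tag{1}
$$

In particular $\rho>0$, so $v\notin S$; that is, $v$ was rejected.

Let $a_1,\dots,a_t$ be the locations accepted before $v$ was examined, in order. Put $a_{t+1}=v$ and $A_i=\{a_1,\dots,a_i\}$, with $A_0=\emptyset$. The rejection means that $cost(A_{t+1})>L$.

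For $1\le i\le t+1$, when $a_i$ was examined, the current set was $A_{i-1}\subseteq S$ and $v$ was still in $N$. By Line 3 and Lemma 3.2(b),

$$
\frac{F(A_i)-F(A_{i-1})}{cost(a_i)}\ \ge\ \frac{F_{A_{i-1}}(v)}{cost(v)}\ \ge\ \rho .
$$

Multiply by $cost(a_i)$ and sum over $i$. With Lemma 3.2(a) and (b), this gives

$$
\rho L<F(A_{t+1})=F(A_t)+F_{A_t}(v)\le F(S)+F(\{v\}). \tag{2}
$$

Since $v\in O$ costs at most $L$, we have $F(\{v\})\le F(\{v^*\})$. Combining (1) and (2) proves the inequality. Its right side is at most three times the influence that Greedy returns. □

**Proof of Theorem 3.3.** Since $e<3$, we have $\frac12(1-\frac1e)<\frac12\cdot\frac23=\frac13$. Apply Theorem 5.1. □

### 5.2 Analysis of the Argument

**Generality.** The proof uses $F$ only through Lemma 3.2. It therefore applies unchanged, with positive costs, to every monotone submodular function with $F(\emptyset)=0$. For such a function, (a) and (b) are the defining properties. To get (c), add the elements of $X$ to $T$ one at a time, bound each gain by (b), and use $F(X)\le F(T\cup X)$.

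**Comparison to the standard proof.** The argument of [7, 8] proceeds in five steps:

1. It cuts the run at the first rejected element of $O$.
2. It shows that each step up to that point closes at least a fraction $cost(a_i)/L$ of the remaining distance to $F(O)$.
3. It turns these bounds into a product by induction.
4. It bounds the product by $1/e$.
5. It separates the rejected element from the accepted ones.

The short proof in [3, Proposition 7] keeps the recurrence and the exponential estimate, and adds a minimization over the budget spent.

Our proof keeps step 5 and replaces the others by inequality (1) and one telescoping sum. It compares the greedy set with $O$ once, at the end of the run. It does not need to know which other elements of $O$ were rejected, or when, because each greedy choice is compared only with $v$. Unlike the linear arguments of [1, 14], it needs neither a fractional solution nor a guessed threshold.

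## 6 CONCLUSIONS

We proved the approximation guarantee of Greedy for GIM from the definitions, with $\frac13$ in place of $\frac12(1-\frac1e)$. One location, chosen after the run, bounds both what the algorithm misses and what it collects. The argument holds for every monotone submodular objective that vanishes on the empty set, under a single budget with positive costs. It does not recover the sharper constants of [3, 4, 5, 11, 12].

## A APPENDIX

### A.1 Counting Spectators

We write influence as weighted coverage, a standard device in influence maximization.

**Proof of Lemma 3.2.** Let spectator $(u,k)$ walk from $u$ for $k$ moves according to the edge probabilities. If the probabilities leaving a location sum to less than 1, the walk ends there with the remaining probability. By conditioning on the first move, the probability of visiting $T$ satisfies the recursion that defines $f(u,k,T)$, so the two are equal.

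For $U\subseteq V$, let $w(U)\ge0$ be the expected number of spectators whose set of visited locations is exactly $U$. Then

$$
F(T)=\sum_{U:\ U\cap T\ne\emptyset}w(U),\qquad\text{and hence}\qquad F_T(x)=\sum_{U:\ x\in U,\ U\cap T=\emptyset}w(U).
$$

The first sum is empty for $T=\emptyset$ and can only gain terms as $T$ grows, which gives (a). The second can only lose terms, which gives (b). Finally, a set $U$ that meets $X$ either meets $T$ and is counted in $F(T)$, or avoids $T$ and is counted in $F_T(y)$ for some $y\in X$. This gives (c). □
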